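\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{{\mathbf m}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\bJ}{{\mathbf J}}
\newcommand{\bn}{{\boldsymbol\nu}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\copt}{c_{\mathrm{opt}}}
\newcommand{\cmult}{c_{\mathrm{mult}}}
\newcommand{\ctw}{c_{\mathrm{tw}}}
\newcommand{\Lf}{\Lambda_{\mathrm{fin}}}

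\begin{document}

\title{Geometric control and optimal constants for the Dirichlet\\ wave equation by means of higher order multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We apply the multiplier method to a solution of the Dirichlet wave equation and to finitely many of its derivatives at once. In any smooth bounded domain, this yields boundary observability in every time and from every open region satisfying the Geometric Control Condition.
\par\noindent Assume moreover that generalized rays are unique, as they are when the boundary is analytic. If the domain is simply connected, the method comes arbitrarily close to the optimal constant of every local quadratic estimate of energy order with smooth weights. This constant is then the supremum of the values of finite-dimensional convex programs. For general topology, the limit of the method is the best constant for solutions with unitary monodromy, which can be smaller.
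\end{abstract}

\section*{Introduction}

We study quadratic estimates for the wave equation in a smooth bounded domain $\Omega\subset\R^n$,
$$(W)\qquad u''-\Delta u=0\ \text{ in }\R\times\Omega,\qquad u=0\ \text{ on }\R\times\partial\Omega .$$
The main example is the observability inequality
\begin{equation}\label{obs}
c\,E(u)\le\int_0^T\!\!\int_{\partial\Omega_N}|\partial_\nu u|^2\,d\sigma\,dt ,
\end{equation}
where $E$ is the energy and $\partial\Omega_N$ is an open part of the boundary. By the Hilbert Uniqueness Method \cite{L}, it holds with some $c>0$ exactly when the equation is controllable from $\partial\Omega_N$ in time $T$. The best $c$ determines the cost of the control.

There are two classical ways to prove \eqref{obs}. The multiplier method integrates the equation against $2\m\cdot\nabla u+au$. Ho \cite{Ho} and Lions \cite{L} took $\m=\x-\x_0$, Osses \cite{O} added a rotation, and Cornilleau and Loh\'eac \cite{CL} allowed an open cone of Lipschitz vector fields; see \cite{EIMO} for recent work with rough coefficients. The constant can be read from the computation, but the region and the time are in general too large. The microlocal method of Bardos, Lebeau and Rauch \cite{BLR} works under the Geometric Control Condition, which is sharp \cite{BG}, but it does not give the constant.

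Cornilleau and Loh\'eac present this as a trade-off, and enlarge the class of multipliers in order to reduce it. Miller \cite{Mi} showed that first order multipliers cannot remove it: in some simple plane domains they miss the optimal time or the optimal regions.

We prove that the trade-off comes only from the restriction on the order. Under the Geometric Control Condition, \eqref{obs} always follows from the divergence theorem and two pointwise matrix inequalities involving finitely many derivatives. There is no compact remainder to remove. If $\Omega$ is simply connected and its generalized rays are unique, such computations also approach the optimal constant, for every local quadratic estimate of energy order with smooth weights. For other topologies we identify the constant which they approach, still assuming uniqueness of rays.

Several earlier works are close to ours. Morawetz, Ralston and Strauss \cite{MRS} built pseudo-differential multipliers from escape functions, and Miller \cite{Mi} characterized geometric control by such functions. These results concern high frequencies. Laurent and L\'eautaud \cite{LL} bounded the observability constant by combining high frequency estimates with quantitative unique continuation. On closed manifolds, Humbert, Privat and Tr\'elat \cite{HPT} expressed its large time behavior as the minimum of a spectral and a geometric quantity; a similar alternative appears in our proof.

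The search for pointwise proofs of integral inequalities by convex optimization is developed in \cite{VAP,CBFG}. At a fixed order it is not sharp in general, and Korda and Rios-Zertuche \cite{KR} obtained a gap from a double covering. Our use of denominators is modelled on Reznick's theorem on positive forms \cite{Re}, and our splitting of positive functionals on Schm\"udgen's Positivstellensatz for the Weyl algebra \cite{Sc}. At infinite frequency we follow the pattern of the theory of defect measures \cite{GL,BG,BDL}, although no pseudo-differential calculus is needed.

The multipliers are obtained by duality, and we give no upper bound for their order. The Neumann feedback problem of \cite{CL} is not treated.

\section{Notations and main results}

Throughout, $\Omega\subset\R^n$, $n\ge2$, is bounded, open and connected, with $\mathcal C^\infty$ boundary and outward unit normal $\bn$. We set
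$$X=\R\times\overline\Omega,\qquad \Sigma=\R\times\partial\Omega,\qquad \Box u=u''-\Delta u,\qquad e(u)=\tfrac12\bigl(|u'|^2+|\nabla u|^2\bigr).$$
Functions are complex valued and $\partial^\alpha$ is a space-time derivative. Elements of $\mathcal C_c^\infty(X)$ need not vanish on $\Sigma$. We denote by $\cU$ the space of smooth functions on $X$ whose derivatives of all orders are bounded. The operator $1-\partial_t^2$ is invertible on $\cU$, its inverse being the convolution with $\frac12e^{-|t|}$.

We fix $\phi_0\ge0$ in $\mathcal C_c^\infty(\R)$ with integral $1$, and put $E(u)=\int_X\phi_0(t)e(u)$. For a solution of $(W)$ this is the usual energy. An \emph{observation} is a functional
\begin{equation}\label{Q}
Q(u)=\int_X q(u)+\int_\Sigma\theta\,|\partial_\nu u|^2 ,
\end{equation}
where $q(u)=q(t,\x;u,u',\nabla u)$ is a Hermitian form in $(u,u',\nabla u)$ with coefficients in $\mathcal C_c^\infty(X)$, and $\theta\in\mathcal C_c^\infty(\Sigma)$ is real. No sign is assumed. Its optimal constant is
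$$\copt(Q)=\inf\{Q(u)\,:\ u\text{ solves }(W),\ E(u)=1\}.$$
By density, it suffices to consider solutions in $\cU$.

\subsection*{Multipliers of level $N$}

A \emph{current of level $N$} is a vector $J=(J_0,\bJ)$ whose $n+1$ components are Hermitian forms in the derivatives $\partial^\alpha u$, $|\alpha|\le2N+1$, with coefficients in $\mathcal C_c^\infty(X)$. We write $\Div J=\partial_tJ_0+\dv\bJ$.

We call $J$ a \emph{certificate} for the inequality $Q\ge cE$ if, for every $u\in\mathcal C^\infty(X)$ and at every point where $\Box u$ vanishes to infinite order, the function $v=(1-\partial_t^2)^Nu$ satisfies
\begin{align}
q(v)-c\,\phi_0\,e(v)-\Div J(u)&\ge0&&\text{in }X,\label{C1}\\
\theta\,|\partial_\nu v|^2+\bJ(u)\cdot\bn&\ge0&&\text{on }\Sigma,\text{ provided }u_{|\Sigma}=0.\label{C2}
\end{align}
At each point, these conditions say that a Hermitian form is non-negative on a finite-dimensional space of Taylor coefficients. They imply $Q(v)\ge cE(v)$ for every solution $v\in\cU$: take $u=(1-\partial_t^2)^{-N}v$, integrate and add.

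Let $c_N(Q)$ be the supremum of the numbers $c$ which have a certificate of level $N$. Replacing $u$ by $(1-\partial_t^2)u$ shows that $c_N\le c_{N+1}$. We set
$$\cmult(Q)=\lim_{N\to\infty}c_N(Q)\le\copt(Q).$$

\begin{remark}
By linear algebra, \eqref{C1} means that for all smooth $u$
$$q(v)-c\,\phi_0\,e(v)=\Div J(u)+\re\sum_{|\alpha|\le2N}\partial^\alpha\Box u\ \overline{M_\alpha u}+\text{(a non-negative form)},$$
with differential operators $M_\alpha$. These are the multipliers. The usual computation with $2\m\cdot\nabla u+au$ has level $0$, once its terms at $t=0$ and $t=T$ are replaced by a cut-off in time.
\end{remark}

\subsection*{Boundary control problem}

A \emph{ray} is a Lipschitz curve $\gamma:\R\to\overline\Omega$ such that
$$|\dot\gamma|=1\ \text{ a.e.},\qquad \ddot\gamma=-\bn(\gamma)\,\ell_\gamma ,$$
where $\ell_\gamma$ is a non-negative Radon measure carried by $\{t:\gamma(t)\in\partial\Omega\}$. The Geometric Control Condition asks that every ray be deflected by the control region:
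\begin{equation}\label{GCC}
\ell_\gamma\bigl(\{t\in(0,T):\gamma(t)\in\partial\Omega_N\}\bigr)>0\quad\text{for every ray }\gamma .
\end{equation}
It holds when every ray meets $(0,T)\times\partial\Omega_N$ at a non-diffractive point in the sense of \cite{BLR}. Some of our results need the following uniqueness property:
\begin{equation}\label{U}
\text{two rays with the same position and the same velocity at some time coincide.}
\end{equation}

Let $y$ be the distance to $\partial\Omega$, which is smooth in a collar. There, for $\omega\in\R^n$, we put
$$\eta=\omega\cdot\nabla y,\qquad \omega^\top=\omega-\eta\nabla y,\qquad h=\nabla^2y(\omega,\omega)=\nabla^2y(\omega^\top,\omega^\top).$$

\begin{remark}
Our rays are generalized rays in the sense of Melrose and Sj\"ostrand \cite{MS}. Indeed, with $\omega=\dot\gamma$, the functions $\omega^\top$, $h$ and $\dot y^2$ are Lipschitz, $\frac{d}{dt}\dot y^2=2h\dot y$ and $\ddot y\ge h$. A transversal contact is therefore an isolated specular reflection. A tangential contact at time $t_0$ is isolated if $h>0$, and $\dot y=o(t-t_0)$ if $h=0$. If $h<0$, Gronwall's lemma applied to $\dot y^2-2yh$ shows that the ray glides.

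Consequently \eqref{U} holds if no straight line has a contact of infinite order with $\partial\Omega$ (see \cite{MS} and \cite[Section 24.3]{Hor}). This covers real-analytic boundaries and boundaries with positive principal curvatures.
\end{remark}

\begin{theorem}\label{T1}
Let $\partial\Omega_N\subset\partial\Omega$ be open and $T>0$. Let $\theta\in\mathcal C_c^\infty(\Sigma)$ satisfy $0\le\theta\le1$ and $\{\theta>0\}=(0,T)\times\partial\Omega_N$, and put $Q_\theta(u)=\int_\Sigma\theta|\partial_\nu u|^2$.

If \eqref{GCC} holds, then $Q_\theta\ge cE$ has a certificate for some $c>0$. Under assumption \eqref{U}, the converse is true.
\end{theorem}

In particular \eqref{obs} holds with this constant $c$. The inequality itself is due to \cite{BLR}, whose theorem we do not use. What is new is the existence of a certificate.

\subsection*{Optimal constants}

Our main result is the completeness of the multiplier method.

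\begin{theorem}\label{T2}
Assume that $\Omega$ is simply connected and satisfies \eqref{U}. Then, for every observation $Q$,
$$\cmult(Q)=\copt(Q).$$
Thus, for every $c<\copt(Q)$, the inequality $Q\ge cE$ has a certificate at all sufficiently high levels.
\end{theorem}

Testing $Q$ on particular solutions only bounds $\copt$ from above. Theorem \ref{T2} provides lower bounds which converge. In Section 2, finitely many integrations by parts give a constant $K_N$ such that, for every solution $u\in\cU$ and every $s\in\R$,
\begin{equation}\label{KN}
\sum_{|\alpha|\le2N+1}\int_s^{s+1}\Bigl(\int_\Omega|\partial^\alpha u|^2\,d\x+\int_{\partial\Omega}|\partial^\alpha u|^2\,d\sigma\Bigr)dt\le K_N\,E\bigl((1-\partial_t^2)^Nu\bigr).
\end{equation}
Fix a real $\psi_0\in\mathcal C_c^\infty(-1,1)$ equal to $1$ near $0$. Let $R$ be an integer such that $q$, $\theta$ and $\phi_0$ vanish for $|t|\ge R$. Consider the triples $(c,\varepsilon,J)$ such that:
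\begin{itemize}
\item $c\in\R$, $\varepsilon\ge0$, and $J$ is a current of level $N$ whose coefficients are $\psi_0(t/R)$ times polynomials of degree at most $d$;
\item \eqref{C1} and \eqref{C2} hold with right-hand side $-\varepsilon\sum_{|\alpha|\le2N+1}|\partial^\alpha u|^2$.
\end{itemize}
They form a finite-dimensional convex set. Let $c_{N,R,d}$ be the supremum of $c-2RK_N\varepsilon$ on this set.

\begin{corollary}\label{C3}
One always has $c_{N,R,d}\le\copt(Q)$. Under the assumptions of Theorem \ref{T2}, $\sup_{N,R,d}c_{N,R,d}=\copt(Q)$.
\end{corollary}

We now drop the topological assumption. Let $\pi$ be a unitary representation of $\pi_1(\Omega)$ on a separable Hilbert space $H$. A \emph{twisted solution} is an $H$-valued solution $U$ of $(W)$ on the universal covering of $X$, smooth with bounded derivatives of all orders, such that $U(t,g\x)=\pi(g)U(t,\x)$. Scalar products of derivatives of $U$ are functions on $X$, so that $Q(U)$ and $E(U)$ make sense. Let $\ctw(Q)$ be the infimum of $Q(U)$ over all $\pi$ and all twisted solutions with $E(U)=1$. Clearly $\ctw\le\copt$.

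\begin{theorem}\label{T4}
Assume \eqref{U}. Then $\cmult(Q)=\ctw(Q)$ for every observation $Q$.
\end{theorem}

\noindent The plan is the following.\\
Section 2 contains the Rellich relations and the a priori estimates.\\
Section 3 describes the linear functionals which respect all certificates.\\
Section 4 deduces Theorems \ref{T1}, \ref{T2}, \ref{T4} and Corollary \ref{C3}.\\
Section 5 shows that Theorem \ref{T2} fails in an annulus, and that no fixed level suffices in a disc.

\section{Rellich relations}

\subsection{Filters and forms}

A \emph{filter} is a rational function $f(\tau)=p(\tau)(1+\tau^2)^{-N}$, where $p$ is a polynomial; its degree is $\deg p-2N$. It acts on $\cU$ as $f(-i\partial_t)$, and we simply write $fu$. The filters $\kappa=(1+i\tau)^{-1}$ and $\bar\kappa$ act as $(1+\partial_t)^{-1}$ and $(1-\partial_t)^{-1}$. By partial fractions, the bounded filters are the polynomials in $\kappa$ and $\bar\kappa$. A bounded filter which is non-negative on $\R$ equals $|g|^2$ for a bounded filter $g$, as one sees by factoring its numerator.

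Let $\cD^m$ be the set of finite sums of operators $a\,\partial_\x^\alpha f$, with $a\in\mathcal C^\infty(X)$ and $|\alpha|+\deg f\le m$. The largest $|\alpha|$ is called the spatial order. Put
$$L_\alpha=(-\partial_\x)^\alpha\kappa^{|\alpha|-1}.$$
Then $\cD^1$ is spanned by the operators $aL_\alpha f$ with $f$ bounded, and $\cD^0=\cD^1\kappa$.

Let $\cT\subset\cD^0$ be spanned by the operators $aZ_1\cdots Z_s\kappa^sf$, where $s\ge0$, $f$ is bounded, and the $Z_i$ are smooth vector fields on $\overline\Omega$ tangent to $\partial\Omega$. An operator $P\in\cT$ preserves the Dirichlet condition, and $[\Box,P]\in\cD^1$.

A \emph{density} is a finite sum of expressions $\phi\,Lu\,\overline{L'v}$, with $\phi\in\mathcal C_c^\infty(X)$ and $L,L'\in\cD^1$. A \emph{form} is a pair made of a density $q$ and the restriction $b$ of a density to $\Sigma$. We write it $Q=\int_Xq+\int_\Sigma b$, but we do not identify pairs which have the same integral. The form is \emph{interior} if $b=0$. Hermitian forms are written with $v=u$. For bounded filters $f,g$ we put
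$$Q^{f,g}(u,v)=Q(fu,gv),\qquad Q^f=Q^{f,f}.$$

For large $N$, substituting $(1-\partial_t^2)^Nu$ for $u$ turns a density into a local expression in the derivatives of order at most $2N+1$. For a Hermitian form, we write $Q\succeq0$ if there is a vector $J$ of Hermitian densities such that, after this substitution,
$$q-\Div J\ge0\quad\text{and}\quad b+\bJ\cdot\bn\ge0$$
in the sense of \eqref{C1} and \eqref{C2}. These forms make up a convex cone, which is stable under $Q\mapsto Q^f$. By definition,
$$\cmult(Q)=\sup\{c:\ Q\succeq cE\}.$$

We write $Q\equiv0$ if $0\preceq Q\preceq0$, and extend this relation to all forms by complex linearity. By polarization, $Q\equiv0$ implies $Q^{f,g}\equiv0$. Modulo $\equiv$, we may use the equation, the boundary condition, and the divergence theorem for vectors of densities.

\subsection{The basic relations}

For a function $z$, let $e=e(z)$ and
$$\bj=-\re(\bar z'\nabla z),\qquad S=\re(\nabla z\otimes\nabla\bar z)+\tfrac12\bigl(|z'|^2-|\nabla z|^2\bigr)\mathrm I .$$

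\begin{proposition}\label{PR}
Let $P\in\cT$, $z=Pu$ and $F=[\Box,P]u$. For real $a\in\mathcal C_c^\infty(X)$, $\m\in\mathcal C_c^\infty(X)^n$ and $\phi\in\mathcal C_c^\infty(\R)$,
\begin{align}
\frac12\int_\Sigma\m\cdot\bn\,|\partial_\nu z|^2&\equiv\int_X\Bigl(a'e+(\nabla a+\m')\cdot\bj+\nabla\m:S+\re F\,\overline{(az'-\m\cdot\nabla z)}\Bigr),\label{R}\\
\int_X\phi\,|\nabla z|^2&\equiv\int_X\Bigl(\phi\,|z'|^2+\re\,(\phi'z'+\phi F)\bar z\Bigr).\label{G}
\end{align}
\end{proposition}

\begin{proof}
We have $\Box z=F+P\Box u$ and
$$\partial_te+\dv\bj=\re(\Box z\,\bar z'),\qquad \partial_t\bj+\dv S=-\re(\Box z\,\nabla\bar z).$$
For \eqref{R} take $J=(ae+\m\cdot\bj,\ a\bj+S\m)$. If $u_{|\Sigma}=0$, then $z=z'=0$ and $\nabla z=\partial_\nu z\,\bn$ on $\Sigma$, so that $\bJ\cdot\bn=\frac12\m\cdot\bn|\partial_\nu z|^2$. For \eqref{G} take $J=\phi\re(\bar zz',-\bar z\nabla z)$.
\end{proof}

With $P=1$, $\m=0$ and $a=a(t)$, relation \eqref{R} is the conservation of energy:
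\begin{equation}\label{cons}
\int_X\phi(t)\,e(u)\equiv\Bigl(\int_\R\phi\Bigr)E\qquad\text{for }\phi\in\mathcal C_c^\infty(\R).
\end{equation}
The pointwise inequality $|u|^2\le\dv(\x|u|^2)+|\x|^2|\nabla u|^2$ then gives, for $\phi\ge0$,
\begin{equation}\label{Poi}
\int_X\phi(t)\,|u|^2\preceq C_\Omega\Bigl(\int_\R\phi\Bigr)E .
\end{equation}

\begin{lemma}\label{LF}
Let $f,g$ be bounded filters. Let $Q$ be an interior form, and let $\dot Q$ be obtained by differentiating its coefficients in time. Then
\begin{equation}\label{comm}
Q^{\kappa f,g}-Q^{f,\bar\kappa g}\equiv\dot Q^{\kappa f,\bar\kappa g}.
\end{equation}
Moreover $E^{f,g}\equiv E^{f\bar g,1}$ and $E^f\preceq(\sup_\R|f|^2)\,E$.
\end{lemma}

\begin{proof}
Put $z=\kappa fu$ and $w=\bar\kappa gv$, so that $fu=z+z'$ and $gv=w-w'$. The density of the left-hand side of \eqref{comm} is
$$-q(z,w')-q(z',w)=\dot q(z,w)-\partial_t\bigl(q(z,w)\bigr),$$
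which proves \eqref{comm}. By \eqref{cons}, $\dot E\equiv0$. Hence $E^{f,\bar\kappa g}\equiv E^{\kappa f,g}$ and, taking adjoints, $E^{f,\kappa g}\equiv E^{\bar\kappa f,g}$. Since $g$ is a polynomial in $\kappa,\bar\kappa$, we get $E^{f,g}\equiv E^{f\bar g,1}$. Finally, if $|f|\le C$, write $C^2-|f|^2=|g|^2$. Then $C^2E-E^f\equiv E^g\succeq0$.
\end{proof}

\subsection{A priori estimates}

We check that elliptic regularity and the regularity of the normal derivative hold for the order $\preceq$.

\begin{proposition}\label{PA}
Every form is equivalent to an interior form. Every Hermitian form $Q$ satisfies $-CE\preceq Q\preceq CE$, with a constant $C$ which is unchanged when the coefficients of $Q$ are translated in time.
\end{proposition}

\begin{proof}
Near $\partial\Omega$, two normal derivatives can be replaced by $\Delta$, tangential derivatives and lower order terms. Away from $\partial\Omega$ all vector fields are tangential. Using $\Delta=\partial_t^2-\Box$, we obtain for $|\alpha|=s+1\ge2$
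\begin{equation}\label{dec}
L_\alpha=\sum_{j=1}^n\partial_jP_{\alpha j}+L'_\alpha+L''_\alpha\Box .
\end{equation}
Here $P_{\alpha j}\in\cT$ is a sum of operators $Z_1\cdots Z_s\kappa^s$, the operator $L'_\alpha\in\cD^1$ has spatial order at most $s$, and $L''_\alpha\in\cD^{-1}$.

If $u_{|\Sigma}=0$ and $P\in\cT$, then $a\,\partial_jPu=\partial_\nu(a\nu_jPu)$ on $\Sigma$, where $\bn$ has been extended smoothly. By \eqref{dec} and induction on the spatial order, every factor $Lu$ in a boundary term may thus be replaced by some $\partial_\nu Pu$ with $P\in\cT$. The first assertion follows from \eqref{R} and polarization.

For the second one, it is now enough to prove that $\int_X\phi|Lu|^2\preceq CE$ for all $L\in\cD^1$ and all non-negative $\phi\in\mathcal C_c^\infty(\R)$. We argue by induction on the spatial order. At each step, Lemma \ref{LF} reduces the claim to the operators $L_\alpha$. For $|\alpha|\le1$ it follows from \eqref{cons} and \eqref{Poi}.

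Assume the claim for spatial order at most $s$, with $s\ge1$. By \eqref{dec},
$$I:=\sum_{|\alpha|=s+1}\int_X\phi\,|L_\alpha u|^2\preceq C\sum_{\alpha,j}\int_X\phi\,|\nabla P_{\alpha j}u|^2+CE .$$
Apply \eqref{G} to $z=P_{\alpha j}u$. Both $z$ and $z'$ have spatial order at most $s$. The term $F$ is a combination of the $L_\beta u$, $|\beta|=s+1$, and of terms of spatial order at most $s$. Young's inequality, which is pointwise, gives $I\preceq\frac12I+CE$, and this closes the induction. Invariance under translations follows from \eqref{cons}.
\end{proof}

Since $\partial^\alpha(1-\partial_t^2)^{-N}\in\cD^1$ for $|\alpha|\le2N+1$, this proves \eqref{KN}.

\section{Positive functionals}

\subsection{Duality and splitting}

A complex linear functional $\Lambda$ on forms is \emph{positive} if $\Lambda(Q)\ge0$ whenever $Q\succeq0$. It then takes the same value on equivalent forms. Evaluation on a solution in $\cU$ is an example.

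\begin{lemma}\label{LD}
For every observation $Q$ there is a positive functional $\Lambda$ with $\Lambda(E)=1$ and $\Lambda(Q)=\cmult(Q)$.
\end{lemma}

\begin{proof}
On Hermitian forms, $s(Q_1)=\inf\{c:Q_1\preceq cE\}$ is sublinear. It is finite, by Proposition \ref{PA} and by evaluation on a non-zero solution. The Hahn--Banach theorem gives a real linear functional $\Lambda\le s$ with $\Lambda(-Q)=s(-Q)=-\cmult(Q)$. It is positive, and $\Lambda(E)=1$ because $s(\pm E)=\pm1$. We extend it by complex linearity.
\end{proof}

In the rest of this section, $\Lambda$ is positive and $\Lambda(E)=1$. By Lemma \ref{LF}, $f\mapsto\Lambda(E^{f,1})$ is non-negative on non-negative bounded filters. Bounded filters are dense in $\mathcal C(\R\cup\{\infty\})$, so there is a probability measure $\rho$ on $\R\cup\{\infty\}$ such that
$$\Lambda(E^{f,g})=\int f\bar g\,d\rho .$$
By Proposition \ref{PA} and polarization, $|\Lambda(Q^{f,g})|\le C_Q\|f\|_{L^2(\rho)}\|g\|_{L^2(\rho)}$. Hence $\Lambda_{f,g}(Q)=\Lambda(Q^{f,g})$ extends by continuity to all $f,g\in L^2(\rho)$. Each $\Lambda_f=\Lambda_{f,f}$ is positive, and for bounded filters $f_1,g_1$ we have
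\begin{equation}\label{mod}
\Lambda_{f,g}(Q^{f_1,g_1})=\Lambda_{f_1f,g_1g}(Q).
\end{equation}
We denote by $\Lf$ and $\Lambda_\infty$ the functionals $\Lambda_f$ for $f=1_\R$ and $f=1_{\{\infty\}}$.

\begin{lemma}\label{LS}
One has $\Lambda=\Lf+\Lambda_\infty$. Moreover, $\Lambda_\infty$ vanishes on every interior or boundary term which has a factor in $\cD^0$.
\end{lemma}

\begin{proof}
Let $g=1_{\{\infty\}}$, so that $\kappa g=\bar\kappa g=0$. By \eqref{comm} and continuity, $\Lambda_{\kappa f,g}$ vanishes on interior forms for every $f\in L^2(\rho)$. By Proposition \ref{PA} it vanishes on all forms. Since $1_\R$ is in the closure of $\kappa L^2(\rho)$, the cross term $\Lambda_{1_\R,g}$ is zero, and so is its adjoint. The second assertion follows from \eqref{mod} and $\cD^0=\cD^1\kappa$.
\end{proof}

\subsection{Finite frequencies}

\begin{proposition}\label{PF}
There is a sequence $(U_l)$ of twisted solutions, associated with a single representation and Cauchy for the energy norm, such that $Q(U_l)\to\Lf(Q)$ for every observation $Q$.
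\end{proposition}

\begin{proof}
\emph{Step 1: a Gram matrix.} Let $\chi(\tau)=e^{-\tau^2}$. Products of $\chi$ with polynomials are given the value $0$ at $\infty$. Suppose that $Q$ is built like a form, but from differential operators of arbitrary order. Then $Q^{\kappa^k}$ is a form for large $k$, and by \eqref{mod} the number
$$\widetilde\Lambda(Q)=\Lambda_{\kappa^{-k}\chi}(Q^{\kappa^k})$$
does not depend on $k$. The functional $\widetilde\Lambda$ respects pointwise inequalities, the equation, the boundary condition and the divergence theorem. For an observation $Q$ and a polynomial $p$,
\begin{equation}\label{pchi}
\widetilde\Lambda(Q^p)=\Lambda_{p\chi}(Q).
\end{equation}

For space-time multi-indices, define
$$G_{\alpha\beta}(\phi)=\widetilde\Lambda\Bigl(\int_X\phi\,\partial^\alpha u\,\overline{\partial^\beta v}\Bigr),\qquad\phi\in\mathcal C_c^\infty(X).$$
This is a positive semi-definite matrix of Radon measures on $X$. By Proposition \ref{PA}, the mass of each entry on $[s,s+1]\times\overline\Omega$ is bounded uniformly in $s$. The divergence theorem gives, for $0\le j\le n$ and with $\partial_0=\partial_t$,
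\begin{equation}\label{der}
-G_{\alpha\beta}(\partial_j\phi)=G_{\alpha+e_j,\beta}(\phi)+G_{\alpha,\beta+e_j}(\phi)
\end{equation}
whenever $\phi_{|\Sigma}=0$. If $\alpha=\beta=0$, this holds for all $\phi$, by the boundary condition.

Fix $\zeta\in\mathcal C_c^\infty([0,\infty))$ with $\zeta(0)=1$ and $0\le\zeta<1$ elsewhere. The fields $\m_\delta=y\,\zeta(y/\delta)\nabla y$ vanish on $\partial\Omega$, and as $\delta\to0$
\begin{equation}\label{md}
\m_\delta\to0\ \text{ uniformly},\qquad\nabla\m_\delta\to1_{\partial\Omega}\,\nabla y\otimes\nabla y\ \text{ pointwise and boundedly}.
\end{equation}
Apply \eqref{der} to the components of $\phi\,\m_\delta$, sum, and let $\delta\to0$. We find that $G_{\alpha\beta}$ does not charge $\Sigma$. In $\R\times\Omega$, \eqref{der} shows that all derivatives of $G_{\alpha\beta}$ are measures, of uniformly bounded mass on unit time intervals. By Sobolev embedding, $G_{\alpha\beta}\in\cU$. The case $\alpha=\beta=0$ of \eqref{der} now gives $G_{00}=0$ on $\Sigma$.

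\emph{Step 2: analyticity.} Let $g_{k,j}$ be the sum of diagonal entries of $G$ which represents $|\nabla^k\partial_t^ju|^2$. By \eqref{Poi} and \eqref{pchi}, for every $t$,
$$\int_\Omega g_{0,j}\,d\x\le C_\Omega\int\tau^{2j}\chi^2\,d\rho\le C_\Omega\,j!\,.$$
Computing $\Delta g_{k,j}$ by \eqref{der} and using the equation, we get
$$2g_{k+1,j}\le\Delta g_{k,j}+g_{k,j}+g_{k,j+2}.$$
Let $B\Subset B'\Subset\Omega$ be concentric balls, and insert equally spaced balls $B'=B_0\supset\dots\supset B_k=B$. Integrating against cut-off functions, we obtain at each time
$$\int_{B_{i+1}}g_{i+1,j}\le Ck^2\int_{B_i}g_{i,j}+\int_{B_i}g_{i,j+2}.$$
Therefore
$$\int_Bg_{k,j}\le C_\Omega\sum_{i=0}^k\binom ki(Ck^2)^{k-i}(j+2i)!\le C^{k+j+1}(k+j)^{2(k+j)}.$$
We use \eqref{der}, the inequality $|G_{\alpha\beta}|^2\le G_{\alpha\alpha}G_{\beta\beta}$ and the embedding $W^{n,1}(B)\subset L^\infty(B)$ to conclude that
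\begin{equation}\label{ana}
G_{\alpha\alpha}\le C^{|\alpha|+1}(\alpha!)^2\quad\text{on }\R\times B .
\end{equation}
By \eqref{der} again, each $G_{\alpha\beta}$ is real-analytic in $\R\times\Omega$.

\emph{Step 3: construction of a solution.} Fix $\xi_0\in\R\times\Omega$. Choose vectors $w_\alpha$ with Gram matrix $(G_{\alpha\beta}(\xi_0))$, spanning a dense subspace of a Hilbert space $H$. By \eqref{ana}, the series
$$U(\xi)=\sum_\alpha\frac{(\xi-\xi_0)^\alpha}{\alpha!}\,w_\alpha$$
converges near $\xi_0$. There we have
\begin{equation}\label{gram}
\langle\partial^\alpha U,\partial^\beta U\rangle=G_{\alpha\beta},
\end{equation}
since by \eqref{der} both sides have the same Taylor series at $\xi_0$.

Call a local model any analytic function on a connected open set which satisfies \eqref{gram} and whose values span a dense subspace of its target Hilbert space. Its derivatives at any single point then also span a dense subspace. Hence two local models differ, near each common point, by a unique unitary map. It follows that $U$ continues analytically along every path. On the universal covering it satisfies $U(t,g\x)=\pi(g)U(t,\x)$ for a unitary representation $\pi$.

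By \eqref{gram}, all derivatives of $U$ are bounded, so $U$ is smooth up to the boundary. It vanishes there because $G_{00}$ does. Also $\Box U=0$, since $\widetilde\Lambda(\int_X\phi|\Box u|^2)=0$. Thus $U$ is a twisted solution.

\emph{Step 4: removing the Gaussian.} Relation \eqref{R} with $P=1$ converts the boundary term of an observation into interior terms, both for $\widetilde\Lambda$ and for twisted solutions. So \eqref{pchi} and \eqref{gram} give $Q(pU)=\Lambda_{p\chi}(Q)$ for every polynomial $p$. The functions $p\chi$ are dense in $\mathcal C_0(\R)$. Choose $p_l$ with $p_l\chi\to1_\R$ in $L^2(\rho)$, and put $U_l=p_lU$. Then $Q(U_l)\to\Lf(Q)$, and $E(U_l-U_k)=\|(p_l-p_k)\chi\|^2_{L^2(\rho)}$.
\end{proof}

\subsection{Infinite frequency}

For an observation \eqref{Q} and a ray $\gamma$, we put
$$Q[\gamma]=\int_\R q(t,\gamma;0,1,-\dot\gamma)\,dt+2\int_\R\theta(t,\gamma)\,d\ell_\gamma .$$

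\begin{proposition}\label{PI}
There is a non-negative measure $\mathbb P$ on rays, of mass $\Lambda_\infty(E)$, such that $\Lambda_\infty(Q)=\int Q[\gamma]\,d\mathbb P(\gamma)$ for every observation $Q$.
\end{proposition}

\begin{proof}
\emph{Step 1: a measure on phase space.} For $L\in\cD^1$, define
$$\sigma(L)=\lim_{k\to+\infty}(ik)^{-1}e^{-ik(t-\omega\cdot\x)}L\,e^{ik(t-\omega\cdot\x)},$$
a polynomial in $\omega\in\R^n$ with smooth coefficients. Modulo $\cD^0$, we can write $L=\sum a_\alpha L_\alpha$, and then $\sigma(L)=\sum a_\alpha\omega^\alpha$.

We claim that $\Lambda_\infty(\int_X\phi\,L_\alpha u\,\overline{L_\beta v})$ depends only on $\phi$ and $\alpha+\beta$. Put $z=L_\alpha\kappa u$ and $w=L_\beta\kappa v$. Then $L_\alpha u=z+z'$ and $L_{\alpha+e_j}u=-\partial_jz$, and likewise for $w$. Now
$$\int_X\phi\,(\partial_jz\,\bar w'-z'\,\partial_j\bar w)\equiv\int_X(\partial_j\phi\,z'-\phi'\,\partial_jz)\,\bar w-\int_\Sigma\phi\,\nu_j\,z'\,\bar w .$$
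Since $L_\alpha\kappa$ and $L_\beta\kappa$ belong to $\cD^0$, the claim follows from Lemma \ref{LS}.

So there is a linear functional $\lambda$ on $\mathcal C_c^\infty(X)[\omega]$ such that
$$\Lambda_\infty\Bigl(\int_X\phi\,Lu\,\overline{L'v}\Bigr)=\lambda\bigl(\phi\,\sigma(L)\overline{\sigma(L')}\bigr).$$
It is non-negative on $\phi|p|^2$ for $\phi\ge0$, and it vanishes on multiples of $\sigma(\kappa\Box)=1-|\omega|^2$. For the semi-definite scalar product $\lambda(p_1\bar p_2)$, multiplication by $a\in\mathcal C_c^\infty(X)$ has norm at most $\sup|a|$. The multiplications by the $\omega_j$ are symmetric, and their squares add up to the identity. All these operators commute. By the spectral theorem, $\lambda$ is given by a non-negative Radon measure $\mu$ on $X\times S^{n-1}$. By \eqref{cons}, $\mu=\mu_t\,dt$, where each $\mu_t$ has mass $\Lambda_\infty(E)$.

\emph{Step 2: transport.} Let $\cV=\partial_t+\omega\cdot\nabla_\x$. Take $P\in\cT$ such that $p=\sigma(\partial_tP)$ is real. Then $\sigma(\partial_jP)=-\omega_jp$ and $\sigma([\Box,P])=2\cV p$, so \eqref{R} becomes
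\begin{equation}\label{tr}
\int\cV\bigl((a+\m\cdot\omega)p^2\bigr)\,d\mu=\frac12\,\Lambda_\infty\Bigl(\int_\Sigma\m\cdot\bn\,|\partial_\nu Pu|^2\Bigr).
\end{equation}
For a small fixed $\delta_0$, put $\Pi=\mathrm I-\zeta(y/\delta_0)\nabla y\otimes\nabla y$. This matrix is invertible in $\Omega$, and its columns are tangent to $\partial\Omega$. Hence $p$ can be any real polynomial in $(t,\x,\Pi\omega)$. By polarization and $\mathcal C^1$ approximation, every smooth real function $F$ of $(t,\x,\Pi\omega)$ satisfies
\begin{align}
\int\cV F\,d\mu&=0&&\text{if $F$ has compact support in }t,\label{tr1}\\
\int\cV\bigl((\m\cdot\omega)F^2\bigr)\,d\mu&\ge0&&\text{if }\m\cdot\bn\ge0\text{ on }\Sigma.\label{tr2}
\end{align}
In the collar, $\omega^\top$, $h$ and $\eta^2=1-|\omega^\top|^2$ are such functions. Note that $\cV y=\eta$ and $\cV\eta=h$.

Let $\phi\ge0$ belong to $\mathcal C_c^\infty(\R)$. Use \eqref{tr} with $P=1$, $a=0$ and $\m=\phi\,\m_\delta$. By \eqref{md}, $\int_{\{y=0\}}\phi\,\eta^2d\mu=0$.

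Next use \eqref{tr2} with $\m=-\phi\,\zeta(y/\delta)\nabla y$ and $F=\zeta(\eta^2/\delta)g(h)$, where $g$ is any smooth real function. The integrand is bounded uniformly in $\delta$, because each factor $\delta^{-1}$ comes with a factor $\eta^2=O(\delta)$. It tends to $-\phi\,h\,g(h)^2$ where $y=\eta=0$, and to $0$ elsewhere. Hence $\int_{\{y=\eta=0\}}\phi\,h\,g(h)^2d\mu\le0$. We conclude that, for almost every $t$, $\mu_t$ is carried by
$$A=(\Omega\times S^{n-1})\cup\{y=0,\ \eta=0,\ h\le0\}.$$

\emph{Step 3: decomposition into rays.} We use the superposition principle \cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS}. It says that if probability measures $\varrho_t$ on a Euclidean space solve $\partial_t\varrho+\dv(V\varrho)=0$, with $V$ bounded and Borel, then some probability measure on the Lipschitz integral curves of $V$ has marginal $\varrho_t$ at almost every time $t$. The statement extends from bounded intervals to $\R$ by concatenation.

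The map $\Psi(\x,\omega)=(\x,\Pi\omega)$ is injective on $A$. By \eqref{tr1}, $\Psi_*\mu_t$ solves the continuity equation with $V=(\cV\Psi)\circ(\Psi_{|A})^{-1}$, extended by zero. We obtain a measure $\math bb P$ of mass $\Lambda_\infty(E)$ on Lipschitz curves $\gamma$ in $\overline\Omega$, under which $(\gamma(t),\dot\gamma(t))$ has law $\mu_t$ for almost every $t$. Almost every curve has the following two properties:
\begin{itemize}
\item $(\gamma,\dot\gamma)\in A$ for almost every $t$;
\item each smooth function $F$ of $(\x,\Pi\omega)$ is Lipschitz along $(\gamma,\dot\gamma)$, with derivative $\cV F$.
\end{itemize}
Such a curve is a ray. Indeed, in $\Omega$ we may take $F=\omega$, which gives $\ddot\gamma=0$. In the collar, $\ddot y=h$ wherever $y>0$, so the second derivative of $(y-\varepsilon)_+$ is at least $1_{\{y>\varepsilon\}}h$. Letting $\varepsilon\to0$, we get $\ddot y\ge1_{\{y>0\}}h\ge h$. Thus $\ell_\gamma=\ddot y-h$ is a non-negative measure carried by $\{y=0\}$. Finally, $\dot\gamma=\omega^\top+\dot y\,\nabla y$ and $\cV\omega^\top=-h\nabla y-\eta\,\nabla^2y\,\omega$. Therefore $\ddot\gamma=\ell_\gamma\nabla y=-\bn\,\ell_\gamma$.

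For the interior part of $Q$, the announced formula now follows from the definition of $\mu$. For the boundary part, use \eqref{tr} with $P=1$, $a=0$ and $\m\cdot\bn=\theta$. Along a ray,
$$0=\int_\R d(\m\cdot\dot\gamma)=\int_\R\cV(\m\cdot\omega)(t,\gamma,\dot\gamma)\,dt-\int_\R\theta\,d\ell_\gamma ,$$
and it remains to integrate with respect to $\mathbb P$.
\end{proof}

\section{Observability results}

\subsection{Solutions concentrating on rays}

The next lemma replaces the classical construction of Gaussian beams.

\begin{lemma}\label{LR}
Let $t_0\in\R$, $\x_0\in\overline\Omega$, and let $\omega_0$ be a unit vector, tangent to $\partial\Omega$ if $\x_0\in\partial\Omega$. Then there is a ray with $\gamma(t_0)=\x_0$ and $\dot\gamma(t_0)=\omega_0$. If \eqref{U} holds, then $Q[\gamma]\ge\copt(Q)$ for every ray $\gamma$ and every observation $Q$.
\end{lemma}

\begin{proof}
Choose $g_k\in\mathcal C_c^\infty(\Omega)$ with $\|g_k\|_{L^2}=1$, $\|\nabla g_k\|_{L^2}=o(k)$ and supports shrinking to $\x_0$. Let $u_k\in\cU$ be the solution such that
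$$u_k'(t_0)=ik\,u_k(t_0)=g_k\,e^{-ik\omega_0\cdot\x}.$$
Then $E(u_k)\to1$. Let $\Lambda(Q)$ be the limit of $Q(u_k,u_k)$ along a non-principal ultrafilter; it is finite by Proposition \ref{PA}. The data tend to $0$ in $L^2\times H^{-1}$, so $E(\kappa u_k)\to0$. Hence $\rho=\delta_\infty$ and $\Lambda=\Lambda_\infty$. Let $\mathbb P$ be the probability measure given by Proposition \ref{PI}.

Let $a=a(\x)$ be smooth and real, and let $Z$ be a real vector field tangent to $\partial\Omega$. By \eqref{R}, the functions $t\mapsto\int_\Omega(ae+Z\cdot\bj)(u_k)\,d\x$ are uniformly Lipschitz. Along rays, $Z(\gamma)\cdot\dot\gamma$ is also uniformly Lipschitz. So the identity of Proposition \ref{PI} can be evaluated at time $t_0$:
$$\int\bigl(a(\gamma)+Z(\gamma)\cdot\dot\gamma\bigr)(t_0)\,d\mathbb P=a(\x_0)+Z(\x_0)\cdot\omega_0 .$$
Taking $a=|\x-\x_0|^2$ and $Z=0$, we get $\gamma(t_0)=\x_0$ almost surely. Taking $a=0$ and $Z(\x_0)=\omega_0$, we see that both one-sided velocities at $t_0$, which are unit vectors, equal $\omega_0$ almost surely. This proves the first assertion.

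Under \eqref{U}, $\mathbb P$ is the Dirac mass at a single ray $\gamma$, and $Q[\gamma]=\Lambda(Q)\ge\copt(Q)$. Every ray arises in this way, by choosing $t_0$ outside the atoms of $\ell_\gamma$.
\end{proof}

\subsection{Optimal constants}

\begin{proof}[Proof of Theorems \ref{T4} and \ref{T2}]
Let $V$ be a twisted solution, and let $J$ be a certificate of level $N$ for $Q\ge cE$. Then $U=(1-\partial_t^2)^{-N}V$ is also a twisted solution. The inequalities \eqref{C1} and \eqref{C2} are local, so they apply to the components of $U$ in an orthonormal basis. Their sums over the components are inequalities between functions on $X$ and on $\Sigma$. Integrating them gives $Q(V)\ge cE(V)$. Hence $\cmult\le\ctw$.

Conversely, take $\Lambda$ as in Lemma \ref{LD}. Proposition \ref{PF} gives $\Lf(Q)\ge\ctw(Q)\Lf(E)$. Proposition \ref{PI} and Lemma \ref{LR} give $\Lambda_\infty(Q)\ge\copt(Q)\Lambda_\infty(E)$. Since $\copt\ge\ctw$, Lemma \ref{LS} yields
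$$\cmult(Q)=\Lambda(Q)\ge\ctw(Q)\bigl(\Lf(E)+\Lambda_\infty(E)\bigr)=\ctw(Q).$$
This proves Theorem \ref{T4}. If $\Omega$ is simply connected, the components of a twisted solution are ordinary solutions. Then $\ctw=\copt$, and Theorem \ref{T2} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
Let $(c,\varepsilon,J)$ be one of the triples considered. Integrating the two inequalities over $|t|\le R$ and using \eqref{KN}, we get $\copt(Q)\ge c-2RK_N\varepsilon$.

Conversely, let $c<\copt(Q)$, and let $J$ be a certificate of level $N$ given by Theorem \ref{T2}. At a given point, the left-hand side of \eqref{C1} is a non-negative Hermitian form on the polynomial solutions of $\Box u=0$ of degree at most $2N+2$, centered at that point. It vanishes on those which are homogeneous of degree $2N+2$, so they lie in its kernel. In other words, $\Div J$ does not involve the derivatives of order $2N+2$ of a solution.

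This is a linear condition on the values of the coefficients of $J$, and it is the same at every point. Thus $J$ is a smooth compactly supported function with values in a fixed finite-dimensional space $W_N$. Choose $R$ such that $\psi_0(t/R)=1$ on its support. Approximate $J$ in $\mathcal C^1([-R,R]\times\overline\Omega)$ by polynomials with values in $W_N$, and multiply them by $\psi_0(t/R)$. The resulting currents satisfy the two inequalities with $\varepsilon\to0$. Hence $\sup_dc_{N,R,d}\ge c$.
\end{proof}

\subsection{Geometric control}

We recall the Holmgren--John uniqueness theorem (see \cite[Chapter I]{L}). Let a distribution $w$ satisfy $\Box w=0$ in $(t_1,t_2)\times B(\x_1,r)$ and vanish near $(t_1,t_2)\times\{\x_1\}$. Then it vanishes in the part of this cylinder where $t_1+|\x-\x_1|<t<t_2-|\x-\x_1|$.

\medskip
\begin{proof}[Proof of Theorem \ref{T1}]
Assume \eqref{GCC}. Since $Q_\theta\succeq0$, we only have to exclude $\cmult(Q_\theta)=0$. In that case, Lemmas \ref{LD} and \ref{LS} give a positive functional with $\Lambda(E)=1$ and
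$$\Lf(Q_\theta)=\Lambda_\infty(Q_\theta)=0 .$$
By \eqref{GCC}, $Q_\theta[\gamma]>0$ for every ray, so Proposition \ref{PI} forces $\Lambda_\infty(E)=0$. The sequence of Proposition \ref{PF} therefore satisfies $E(U_l)\to1$ and $Q_\theta(U_l)\to0$.

Let $U$ be its limit in the energy norm, and let $w$ be a component of $U$. Then $w$ is a weak solution on the universal covering. Its Cauchy data vanish above $(0,T)\times\partial\Omega_N$, so its extension by zero across this part of the boundary is still a solution.

Let $\x\in\Omega$. By Lemma \ref{LR}, some ray passes through $\x$ at time $T/2$. By \eqref{GCC}, $\x$ is thus joined to $\partial\Omega_N$ by a path of length less than $T/2$. We may take this path polygonal and contained in $\Omega$ except for its end, and prolong it slightly outside. Applying the Holmgren--John theorem in a chain of small balls along each lift of the path, we find that $w$ vanishes near every point above $(T/2,\x)$. Hence $U$ has zero energy at time $T/2$, which is a contradiction.

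Conversely, if \eqref{U} holds and $\cmult(Q_\theta)>0$, Lemma \ref{LR} gives $Q_\theta[\gamma]\ge\copt(Q_\theta)>0$ for every ray. This is \eqref{GCC}.
\end{proof}

\section{Examples}

Let $n=2$, and let $\Omega$ be an annulus or a disc centered at the origin. Assumption \eqref{U} holds in both cases. In polar coordinates $(r,\vartheta)$, and for an integer $l\ge0$, consider the observation
$$Q_l(u)=\int_X\phi_0\Bigl(\bigl|\partial_\vartheta u-i(l+\tfrac12)u\bigr|^2-\tfrac14|u|^2\Bigr).$$
On the angular mode $e^{ij\vartheta}$, the expression in parentheses equals $(j-l)(j-l-1)|u|^2$. Hence $\copt(Q_l)=0$.

\subsection*{The annulus}

Let $\Omega=\{1<r<2\}$. The two-valued function
$$U=r^{-1/2}\sin(\pi r)\,e^{i(\pi t+\vartheta/2)}$$
is a twisted solution. It satisfies $E(U)=\pi^2\|U(0)\|_{L^2}^2$ and $Q_0(U)=-\frac14\|U(0)\|_{L^2}^2$. By Theorem \ref{T4},
$$\cmult(Q_0)\le-\frac1{4\pi^2}<0=\copt(Q_0).$$
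The functional $Q_0+E/(8\pi^2)$ is therefore coercive on solutions, yet no certificate of any level shows that it is non-negative. The topological assumption of Theorem \ref{T2} cannot be omitted.

\subsection*{The disc}

Let $\Omega=\{r<1\}$. Here $\cmult(Q_l)=0$ for every $l$, by Theorem \ref{T2}. Fix $N$ and take $l=2N+1$. Let $\mathsf B$ be the Bessel function of the first kind of order $l+\frac12$, let $k$ be its first positive zero, and put
$$U=\mathsf B(kr)\,e^{i(kt+(l+1/2)\vartheta)}.$$
This is a two-valued solution in the punctured disc, and its derivatives of order at most $2N+1$ are bounded. For any current of level $N$, the flux of $J(U)$ through $\{r=\delta\}$ thus tends to $0$ with $\delta$. Integrating \eqref{C1} over $\{r>\delta\}$, adding \eqref{C2} and letting $\delta\to0$, we obtain
$$c_N(Q_{2N+1})\le-\frac1{4k^2}<0=\copt(Q_{2N+1}).$$
So no single level serves for all observations, even in a disc.

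\end{document}
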